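# BLOCK CONTRACTIONS AND THE QUADRATIC BARRIER FOR METRIC MINIMIZATION UNDER WEAK-STRONG ORACLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which metric minimization problems can be approximated with $n^{2-\Omega(1)}$ exact distance queries when a weak oracle supplies approximate distances for free, each adversarially corrupted with a fixed probability $p<1/2$. We consider every problem in which a solution must be returned, costs are monotone, convex and homogeneous in the distances, and points are interchangeable. The answer is governed by the problem's *fluidity*: the largest factor by which its optimum drops when blocks of at most $k$ points are contracted inside sets of at least $n^{1-\delta}$ indistinguishable points.

There is a critical block size $k^*$, equal to $6\log_2 n$ at $p=1/3$. For every $\varepsilon>0$ and small enough $\delta$, one problem-independent algorithm with $O(n^{2-\delta})$ exact queries approximates each such problem within $O(\log n)$ times its fluidity at $(1+\varepsilon)k^*$. Conversely, for small enough $\delta$, the fluidity at $(1-\varepsilon)k^*$ is at most polynomial in the factor achieved by any algorithm with $n^{2-\Omega(1)}$ exact queries. Up to this window in $k$, fluidity therefore decides polylogarithmic approximability. In this query regime, the optimal factor is $\Theta(\log n)$ for tours and spanning trees and $\Theta(\sqrt{\log n})$ for grid layouts, and $r$-gather passes from no finite factor to a constant factor at $r=(1\pm\varepsilon)k^*$.

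## 1 INTRODUCTION

When distances come from a large similarity model, evaluating all of them can cost more than the optimization that follows. A cheaper model can score every pair, but some of its scores will be badly wrong. Bateni et al. (2024) formalized this situation, and Anonymous (2026) added multiplicative error to their model. In the resulting $\alpha$-WSO model, an algorithm accesses an $n$-point metric $(\mathcal X,d)$ in two ways:

- The **strong oracle** returns $d(x,y)$ at unit cost.
- The **weak oracle** is free. Each pair is independently corrupted with probability at most $p<1/2$. An uncorrupted answer lies in $[d(x,y)/\alpha,\ \alpha d(x,y)]$, and a corrupted answer is arbitrary. Repeating a query gives the same answer.

Most results in this model concern a single objective, usually clustering or minimum spanning tree (Bateni et al., 2024; Pradhan et al., 2026; Friggstad et al., 2026; Anand et al., 2026). Anonymous (2026) asked what separates objectives that need few strong queries from those that need almost all of them. That work identified one obstruction, *Min-Fluidity*: contracting a single pair can change the optimum drastically, and finding that pair takes $\Omega(n^2)$ strong queries.

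This obstruction has no converse. It also misses problems such as approximate spanning trees, where a single contraction of the uniform metric has little effect. This raises the following question.

> *Is there one family of hard instances that accounts for every near-quadratic barrier in metric minimization?*

## 2 OUR CONTRIBUTIONS

We give such a family for a broad class of problems. The instances contract blocks of points, and we determine the relevant block size including its leading constant.

A **symmetric convex problem** has a finite set of solutions. The cost $c_S(u)\ge0$ of a solution $S$ is a nondecreasing, convex, positively homogeneous function of the nonnegative vector $u$ of pairwise lengths. The set of cost functions is closed under relabeling the points. Write $F(u)=\min_S c_S(u)$. A *$\rho$-approximation* returns $S$ with $c_S(d)\le\rho F(d)$ with probability at least $2/3$.

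The class includes matchings, tours, trees, quadratic assignment, center-based clustering with assignments, and versions of these with any monotone norm. Call a problem *additive* if every $c_S$ is linear. Call it *minor-free* if, in addition, the graphs of pairs with nonzero coefficients exclude a fixed minor. Set

$$\lambda=\begin{cases}1&\text{for minor-free problems,}\\ \log\log n&\text{for other additive problems,}\\ \log n&\text{otherwise.}\end{cases}$$

**Definition 2.1 (Contraction and fluidity).** A *$(k,\delta)$-contraction* consists of:

- a metric $\bar d$ on $\mathcal X$;
- disjoint sets $X_1,\dots,X_J$ of at least $n^{1-\delta}$ points each, called *clouds*, such that permuting the points of any cloud leaves $\bar d$ unchanged;
- a partition of each cloud into *blocks* of at most $k$ points.

Let $d^\circ$ equal $0$ inside blocks and $\bar d$ elsewhere. The *fluidity* $\Phi(k,\delta)$ is the least $\Phi\ge1$ such that $F(\bar d)\le\Phi F(d^\circ)$ for all $(k,\delta)$-contractions, or $\infty$ if there is none.

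Fluidity does not refer to either oracle, and it is nondecreasing in $k$ and $\delta$. Contracting one edge of the uniform metric is the case of one cloud with one block of size two. The critical block size is

$$k^*=\frac{2\ln n}{D},\qquad D=(1-2p)\ln\frac{1-p}{p}.$$

**Theorem 2.2 (Main theorem; Theorems 3.3 and 4.5).** *Fix $\alpha\ge1$, $p\in(0,\frac12)$ and $\varepsilon\in(0,1)$. For every small enough $\delta>0$ and all large $n$, each symmetric convex problem satisfies the following.*

1. *It has an $O(\lambda)\,\Phi((1+\varepsilon)k^*,\delta)$-approximation with $O(n^{2-\delta})$ strong queries. The queries do not depend on the problem.*
2. *If it has a $\rho$-approximation with at most $n^{2-7\delta}$ strong queries, then $\Phi((1-\varepsilon)k^*,\delta)\le(2\rho)^{2+1/\delta}$.*

Monotonicity in $\delta$ gives the following criterion.

**Corollary 2.3.** *Consider a symmetric convex problem for each $n$. If $\Phi((1+\varepsilon)k^*,\delta)$ is polylogarithmic for some $\varepsilon,\delta>0$, then $n^{2-\Omega(1)}$ strong queries give a polylogarithmic approximation. Conversely, if they give one, then for every $\varepsilon\in(0,1)$ there is a $\delta>0$ for which $\Phi((1-\varepsilon)k^*,\delta)$ is polylogarithmic. Both statements also hold with "finite" in place of "polylogarithmic", and, for minor-free problems, with "constant".*

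For network design with large components, the lower bound improves to $\rho\ge\Phi/8$ (Theorem 5.1), which yields tight factors. For example, an $o(\log n)$-approximate spanning tree requires $n^2/\operatorname{polylog}n$ strong queries. The earlier lower bound of Bateni et al. (2024) concerns point queries and implies at most a linear bound for pair queries.

These results concern returning a solution; estimating its value can be easier. They leave open problems whose behavior changes within the window $(1\pm o(1))k^*$, and they do not determine query exponents below two.

## 3 A UNIVERSAL ALGORITHM

The algorithm returns a metric $\hat d\ge d$, on which any problem can then be solved without further queries. We show that the pairs it fails to resolve can be organized into a contraction.

### 3.1 Seeds and Filters

In this section, $k=\lceil(1+\varepsilon)k^*\rceil$. Let $\mathrm{KL}$ be binary relative entropy in nats, so that $D=\mathrm{KL}(1-p\,\|\,p)$. By continuity, we can fix $\xi>0$ with $p+3\xi<\frac12$ such that, for large $n$,

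$$(k-1)\,\mathrm{KL}(1-p-3\xi\,\|\,p)\ge(2+\varepsilon)\ln n.\tag{1}$$

Fix $0<\delta\le\min\{\frac14,\xi^3/D\}$, and set $t=\lceil\xi k\rceil$, $\sigma=1/(13\alpha^2)$ and $\eta=\sigma/(2\alpha^2)$.

Given a set $Y$ of landmarks, let $\nu(x)$ be a landmark nearest to $x$, and let $\ell(x)=d(x,\nu(x))$. For $x\ne y$, define

$$d^+(x,y)=d(x,y)+\ell(x)+\ell(y),\qquad g(x,y)=\frac{d(x,y)}{d^+(x,y)}.$$

The function $g$ is a metric (Section C.1), and it lets us treat all distance scales at once. Write $B(x,r)$ for a closed $g$-ball. Define $\tilde g$ like $g$, with the weak answer in place of $d(x,y)$ and with $0/0=1$. On uncorrupted pairs, $g/\alpha\le\tilde g\le\alpha g$. A point $y\in B(x,r)$ is *known* to lie in that ball if $y=x$ or $\{x,y\}$ has been strongly queried.

The subroutine $\mathrm{Filter}(z,T)$ strongly queries $\{z,y\}$ for each $y\notin T\cup\{z\}$ such that $\tilde g(y,u)\le2\alpha\sigma$ for at least $(p+\xi)|T|$ points $u\in T$. A $k$-set is *dense* if at least a $1-p-\xi$ fraction of its pairs have $\tilde g\le2\alpha\eta$.

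**Algorithm 1 (Seed-and-Filter).** All queries below are strong.

1. Choose a uniformly random set $Y$ of $\lceil n^{1-\delta}\rceil$ points. Query every pair meeting $Y$.
2. While some dense set contains no marked point, query its pairs. Find in it a point $z$ and a set $T_z\subseteq B(z,\sigma)$ of $t$ other points. Mark $z$.
3. For each marked $z$, run $\mathrm{Filter}(z,T_z)$. Let $A_z$ be the set of points now known to lie in $B(z,\sigma)$, and run $\mathrm{Filter}(z,A_z)$. Then query all pairs among the points known to lie in $B(z,\sigma)$.
4. Let $U$ be the set of $x$ for which fewer than $k$ points are known to lie in $B(x,\eta)$. For $x\in U$, set
$$N(x)=\{y\in U:\ \ell(x)/2\le\ell(y)\le2\ell(x),\ \ d(y,\nu(x))\le2\ell(x)\}.$$
Call $x$ *crowded* if $|N(x)|\ge n^{1-\delta}$. Otherwise, query all pairs from $x$ to $N(x)$.
5. Return the shortest-path metric $\hat d$ of the queried pairs.

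The algorithm jumps to Step 5 if Step 2 finds no suitable $z$, or if it exceeds the budget in the next lemma. Enumerating dense sets takes $n^{O(\log n)}$ time.

**Lemma 3.1 (Resolution).** *With probability $1-o(1)$, Algorithm 1 completes within $O(n^{2-\delta})$ strong queries, and:*

1. *$U=\{x:|B(x,\eta)|<k\}$;*
2. *$d\le\hat d\le d^+$, and $\hat d(x,y)\le d(x,y)/\eta$ unless both $x$ and $y$ are crowded.*

At this value of $k$, a point may have most of its pairs to its own ball corrupted, so a majority test would miss it. The filter therefore uses a threshold just above $p$, and strong queries remove the false positives. It runs twice because the adversary can influence $T_z$, whereas $A_z$ nearly equals a ball that is independent of the corruption.

### 3.2 From Unresolved Pairs to a Contraction

A *grouping* is a family of disjoint sets covering $U$, each with fewer than $k$ points and $g$-diameter at most $\eta$. A pair is *cut* if some group contains exactly one of its endpoints.

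**Lemma 3.2 (Grouping).** *Under the conclusion of Lemma 3.1, every solution $S$ has a grouping with $c_S(\mathbf 1_{\mathrm{cut}}\,d^+)\le O(\lambda)\,c_S(d)$.*

The groups become blocks, and the large sets $N(x)$ become clouds. This construction is used only in the analysis.

**Theorem 3.3 (Universal upper bound).** *With probability $1-o(1)$, the output of Algorithm 1 satisfies*

$$F(\hat d)\le O(\lambda)\,\Phi((1+\varepsilon)k^*,\delta)\,F(d)$$

*simultaneously for all symmetric convex problems for which this fluidity is finite.*

Since $d\le\hat d$, an optimal solution for $\hat d$ gives part 1 of Theorem 2.2.

## 4 LOWER BOUNDING FRAMEWORK

In this section, $k=(1-\varepsilon)k^*$. Every lower bound holds already for $\alpha=1$.

### 4.1 Hidden Blocks

Let $2\le a\le k$ and $n^{1-\varepsilon/4}\le m\le n$. Hide disjoint blocks of size $a$ among $m$ points. A random graph $W$ contains each pair inside a block with probability $1-p$, and each other pair with probability $p$, independently. An algorithm sees $W$ and adaptively asks, for $q\ge1$ pairs, whether the pair lies inside a block. A positive query *hits* that block.

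**Lemma 4.1 (One block).** *A single uniformly random block is hit with probability $O(a^2\sqrt q/m)$.*

**Lemma 4.2 (A full partition).** *If the blocks form a uniformly random partition of the $m$ points, more than half of them are hit with probability $O(a^7q/m^2)$.*

### 4.2 Lower Bounding Meta-Theorem

A $(k,\delta)$-contraction gives a random instance. Permute each cloud uniformly and independently, turning $d^\circ$ into $d_\pi$. Add $\zeta>0$ to every distance between distinct points, which gives a metric. A pair inside a cloud now has two possible lengths, and the weak oracle reports the wrong one independently with probability $p$. It answers all other pairs correctly.

A *class* is the set of blocks of one size $a\ge2$ in one cloud. A *thinning* $d'$ of $d^\circ$ is obtained by dissolving some blocks into singletons. It is *$q$-hard* if every algorithm making $2q$ strong queries on the random instance has probability at most $1/5$ of hitting, in some class, more blocks than $d'$ keeps.

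**Lemma 4.3 (Thinning).** *Suppose each of the $J$ clouds has at least $m_0\ge n^{1-\varepsilon/4}$ singletons, $\theta\in(0,1]$, and $Jk^3\sqrt q=o(\theta m_0)$. For large $n$, keeping $\lfloor\theta N\rfloor$ blocks from each class of $N$ blocks is $q$-hard.*

Convexity prevents an algorithm from gaining much from blocks that it has not hit.

**Lemma 4.4 (One step).** *Let $q\ge n\log^2n$, with $n$ large. If a symmetric convex problem has a $\rho$-approximation with $q$ strong queries, then every $q$-hard thinning satisfies $F(d')\le2\rho F(d^\circ)$.*

A bounded number of thinnings leads from $d^\circ$ to $\bar d$, which gives the converse to Theorem 3.3.

**Theorem 4.5 (Universal lower bound).** *Let $0<\delta\le\varepsilon/10$, with $n$ large. If a symmetric convex problem has a $\rho$-approximation with at most $n^{2-7\delta}$ strong queries, then $\Phi((1-\varepsilon)k^*,\delta)\le(2\rho)^{2+1/\delta}$.*

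## 5 MIN-FLUIDITY

### 5.1 Network Design

A *network design problem* is a symmetric problem whose solutions are simple graphs on $\mathcal X$, whose cost is total edge length, and in which every solution component containing an edge has more than $2k^*$ vertices.

**Theorem 5.1 (Linear lower bound).** *For network design problems, the conclusion of Theorem 4.5 improves to $\Phi((1-\varepsilon)k^*,\delta)\le8\rho$. If a contraction has the single cloud $\mathcal X$ and blocks of at most $(1-\varepsilon)k^*$ points, then $F(\bar d)\le8\rho F(d^\circ)$ holds even when $n^2/\log^{17}n$ strong queries are allowed.*

For minor-free network design, both bounds are thus linear in the fluidity.

### 5.2 Applications

In *grid layout*, $n$ is a square, and the points must be assigned bijectively to the vertices of the $\sqrt n\times\sqrt n$ grid so as to minimize total edge length. In *$r$-gather* (Aggarwal et al., 2006), we partition $\mathcal X$ into parts of at least $r$ points and minimize the largest diameter. The *closest $r$-tuple* problem asks for $r$ points of least diameter.

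**Corollary 5.2.** *The bounds in Table 1 hold for fixed $\alpha\ge1$, $p\in(0,\frac12)$ and $\varepsilon,\gamma\in(0,1)$, and all large $n$.*

Table 1: Consequences of the two bounds.

| Problem | Factor with $n^{2-\Omega(1)}$ strong queries | Lower bound on the factor |
|---|---|---|
| Shortest tree or cycle on $j>2k^*$ points, including MST and TSP | $O(\log n)$ | $\Omega(\log n)$ with $n^2/\log^{17}n$ queries |
| Grid layout | $O(\sqrt{\log n})$ | $\Omega(\sqrt{\log n})$ with $n^2/\log^{17}n$ queries |
| $r$-gather and closest $r$-tuple, $r\ge(1+\varepsilon)k^*$ | $O(1)$ | — |
| The same problems, $2\le r\le(1-\varepsilon)k^*$ | — | No finite factor with $n^{2-\gamma}$ queries |

The last two rows show that no other leading constant can replace that of $k^*$ in Theorem 2.2.

## REFERENCES

G. Aggarwal, T. Feder, K. Kenthapadi, S. Khuller, R. Panigrahy, D. Thomas, and A. Zhu. Achieving anonymity via clustering. *PODS*, 2006.

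A. Anand, A. Gupta, R. Jayaram, E. Lee, and A. Vakilian. Approximating minimum spanning trees in metrics under semi-random corruptions. arXiv:2610.40594, 2026.

Anonymous. On the query complexity of metric optimization under weak-strong oracles. Submission to ICLR 2027, 2026.

E. Arias-Castro and N. Verzelen. Community detection in dense random networks. *Annals of Statistics*, 42(3), 2014.

M. Bateni, P. Dharangutte, R. Jayaram, and C. Wang. Metric clustering and MST with strong and weak distance oracles. *COLT*, 2024.

G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.

J. Fakcharoenphol and K. Talwar. An improved decomposition theorem for graphs excluding a fixed minor. *APPROX-RANDOM*, 2003.

Z. Friggstad, M. Jamshidian, and A. Vakilian. $k$-Center under weak and strong distance oracles with an application to minimum sum of radii clustering. arXiv:2611.00461, 2026.

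P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.

A. Mazumdar and B. Saha. Clustering with noisy queries. *NeurIPS*, 2017.

P. Pradhan, A. Bhattacharya, and R. Jaiswal. Improved algorithms for clustering with noisy distance oracles. *AISTATS*, 2026.

M. Rácz and B. Schiffer. Finding a planted clique by adaptive probing. arXiv:1903.12050, 2019.

M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1), 2005.

## A RELATED WORK

Our hard instances extend the single-edge contractions of Anonymous (2026) and the small-cluster instances of Bateni et al. (2024). The latter prove an $\Omega(\log n)$ approximation lower bound for MST under point queries. Anand et al. (2026) match this factor in expectation with no strong queries, for $\alpha=1$ and $p<1/4$. Their algorithm is preferable for MST in that range; our main addition for MST is the near-quadratic query lower bound.

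Algorithm 1 combines several established ideas. Landmark sampling follows Thorup and Zwick (2005), and $g$ is a form of the Steinhaus transform. Searching for dense seeds of logarithmic size appears in Mazumdar and Saha (2017) and Anand et al. (2026). Testing points against a verified set appears in Bateni et al. (2024) and Friggstad et al. (2026). The random groupings come from Călinescu et al. (2001) and Klein et al. (1993).

The size $k^*$ is the detection threshold for one planted dense subgraph (Arias-Castro and Verzelen, 2014), and we use the truncated likelihood-ratio method from that literature. Rácz and Schiffer (2019) bound the probability that adaptive queries hit a planted set. In our setting, the algorithm also sees the entire noisy graph, and the hidden blocks may cover every point.

## B MATHEMATICAL SETTING AND DEFINITIONS

**Oracles.** The corrupted set is independent of the algorithm's coins. The adversary may choose all legal answers using the metric, the corrupted set and the algorithm's past actions. An approximation guarantee must hold for every metric and every legal weak oracle. The factor $\rho\in[1,\infty)$ may depend on $n$. We count only strong pair queries and assume no bound on the aspect ratio.

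**Constants.** Hidden constants and the meaning of "large $n$" may depend on $\alpha,p,\varepsilon,\delta$ and the excluded minor. They do not otherwise depend on the problem.

**Costs.** Convexity and homogeneity make each $c_S$ subadditive. The optimum $F$ is monotone, homogeneous and invariant under relabeling.

**Tools.** The average of $N$ independent indicators with means at most $p$ is at least $x>p$ with probability at most $e^{-N\,\mathrm{KL}(x\|p)}\le e^{-2N(x-p)^2}$.

We also use the following theorem (Klein et al., 1993; Fakcharoenphol and Talwar, 2003). For every $\Delta>0$, a graph with nonnegative edge lengths that excludes a fixed minor has a random vertex partition with two properties. Vertices in the same part are at graph distance at most $\Delta$, and an edge of length $l$ is separated with probability $O(l/\Delta)$.

## C ADDITIONAL DETAILS FOR THE UNIVERSAL ALGORITHM

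We use the parameters of Section 3.

### C.1 Proof of Lemma 3.1

**Geometry.** The function $\ell$ is 1-Lipschitz. For distinct $x,y,z$, put $u=d(x,y)$ and $v=d(y,z)$. Then

$$g(x,z)\le\frac{u+v}{u+v+\ell(x)+\ell(z)}\le g(x,y)+g(y,z),$$

because $\ell(y)\le v+\ell(z)$ and $\ell(y)\le u+\ell(x)$. So $g$ is a metric. From $\ell(y)\le\ell(x)+d(x,y)$ we also get, for $x\neq y$,

$$g(x,y)<\tfrac14\ \Rightarrow\ d(x,y)<\ell(x),\qquad g(x,y)\le\tfrac18\ \Rightarrow\ d(x,y)\le\ell(x)/3.\tag{2}$$

Let $h=\lceil3n^\delta\ln n\rceil$. The landmarks miss the $h$ points nearest to a given $x$ with probability at most $n^{-3}$. By (2), with probability $1-o(1)$, every open $g$-ball of radius $\frac14$ has at most $h$ points. Fix such a $Y$. For each $x$ with $|B(x,\eta)|\ge k$, fix a $k$-set $K_x\subseteq B(x,\eta)$.

**Corruption.** The choice of $\delta$ gives $e^{-2\xi^2t}\le n^{-4\delta}$. The following five events hold together with probability $1-o(1)$.

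- **(E1)** In every $k$-set, less than a $1-p-3\xi$ fraction of the pairs are corrupted. By (1), this fails with probability at most $n^kn^{-(2+\varepsilon)k/2}$.
- **(E2)** In every $K_x$, at most a $p+\xi$ fraction of the pairs are corrupted. This fails with probability at most $ne^{-\Omega(k^2)}$.
- **(E3)** If $|B(z,\sigma)|\ge k$ and $y\in B(z,\sigma)$, then less than a $1-p-3\xi$ fraction of the pairs from $y$ to the rest of the ball are corrupted. By (1), this fails with probability at most $n^2n^{-2-\varepsilon}$.
- **(E4)** For every $T$ with $t\le|T|\le h$, at most $n^{1-\delta}$ points outside $T$ have $(p+\xi)|T|$ or more corrupted pairs into $T$. For fixed $T$, points do so independently with probability at most $n^{-4\delta}$. So $T$ fails with probability at most $(en^{-3\delta})^{n^{1-\delta}}$, and there are only $e^{O(n^\delta\log^2n)}$ sets $T$.
- **(E5)** For all $z$ and all disjoint $t$-sets $T,T'\subseteq B(z,\sigma)$, fewer than half the pairs between $T$ and $T'$ are corrupted. This fails with probability at most $nh^{2t}n^{-4\delta t}\le n^{1-\delta t}$.

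These events depend only on the corrupted set, so they hold however the adversary answers.

**Seeds.** By (E1), at least a $2\xi$ fraction of the pairs in a dense set are uncorrupted and have $\tilde g\le2\alpha\eta$. These pairs have $g\le2\alpha^2\eta=\sigma$. Some point lies in at least $2\xi(k-1)\ge t$ of them, so Step 2 always finds $z$. Each iteration marks a new point, so the step uses at most $nk^2$ queries.

**Query count.** Consider a call $\mathrm{Filter}(z,T)$. Here $T\subseteq B(z,\sigma)$ and $t\le|T|\le h$. If $g(y,z)\ge\frac14$, then $g(y,u)\ge\frac14-\sigma>2\alpha^2\sigma$ for all $u\in T$. Such a $y$ can pass the filter only through corrupted pairs. By (E4), the call makes at most $h+n^{1-\delta}$ queries. The whole algorithm therefore uses $O(n^{2-\delta}+nk^2+nh^2)=O(n^{2-\delta})$ queries.

**The filters find the whole ball.** Let $z$ be marked, and suppose $B=B(z,\sigma)$ has at least $k$ points. Every uncorrupted pair inside $B$ has $\tilde g\le2\alpha\sigma$. A point of $B\setminus A_z$ failed the first filter, so more than half its pairs into $T_z$ are corrupted. By (E5), $|B\setminus A_z|<t$.

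Now take $y\in B\setminus A_z$. By (E3), the number of uncorrupted pairs from $y$ into $A_z$ is at least

$$(p+3\xi)(|B|-1)-(t-2)\ge(p+2\xi)(|B|-1)\ge(p+\xi)|A_z|.$$

So $y$ passes the second filter, and Step 3 queries every pair inside $B$.

**Conclusion.** Suppose $|B(x,\eta)|\ge k$. By (E2), $K_x$ is dense, so it contains a marked point $z$. Then $B(x,\eta)\subseteq B(z,\sigma)$, and all its pairs are queried in Step 3. This proves part 1.

If $x,y\in U$ and $g(x,y)\le\eta$, then (2) gives $y\in N(x)$ and $x\in N(y)$. Hence every pair with $g\le\eta$ is queried unless both endpoints are crowded. Routing through $\nu(x)$ or $\nu(y)$ gives

$$\hat d(x,y)\le d(x,y)+2\min\{\ell(x),\ell(y)\}\le d^+(x,y).$$

Finally, $d^+\le d/\eta$ on pairs with $g>\eta$, and $\hat d\ge d$ by the triangle inequality. This proves part 2. ∎

### C.2 Proof of Lemma 3.2

Every set of $g$-diameter at most $\eta$ that meets $U$ has fewer than $k$ points.

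**General costs.** Join two points when $g\le\eta/k$, and take the components that meet $U$. If the component of $x\in U$ had at least $k$ points, a connected $k$-subset containing $x$ would lie in $B(x,\eta)$, which is impossible. So these components have fewer than $k$ points and diameter at most $\eta$. Every cut pair has $d^+\le(k/\eta)d$. Monotonicity and homogeneity give the claim.

**Additive costs.** It suffices to find a random grouping that cuts each pair $f$ with probability $O(\log k)\,g(f)$, since $g\,d^+=d$.

Choose $R$ uniformly from $[\eta/8,\eta/4]$, and order $U$ at random. Assign each point to the first member of $U$ within $g$-distance $R$, if there is one. Each resulting set lies in a ball $B(u,\eta/4)$ with $u\in U$, so the sets form a grouping.

The bound is trivial if $g(f)>\eta/2$. Otherwise, list the members of $U$ within distance $\eta/4$ of an endpoint of $f$ as $u_1,u_2,\dots$, in increasing order of distance from $f$. They lie within $\eta$ of one another, so there are fewer than $k$ of them. The pair is cut only if the first center to reach an endpoint reaches exactly one endpoint. For that center to be $u_i$, the radius must lie in an interval of length at most $g(f)$, and $u_i$ must precede $u_1,\dots,u_{i-1}$. The cut probability is therefore at most $(8g(f)/\eta)\sum_{i<k}1/i$.

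**Minor-free costs.** Apply the decomposition theorem of Section B to the support graph of $c_S$ on $\mathcal X$, with lengths $g$ and $\Delta=\eta$. Graph distance dominates $g$, so the parts that meet $U$ form a grouping. Each support edge $f$ is cut with probability $O(g(f))$. Taking expectations proves the claim. ∎

### C.3 Proof of Theorem 3.3

Assume the conclusion of Lemma 3.1. Let $S$ be optimal for $d$, and take its grouping from Lemma 3.2.

**Clouds.** For crowded $x$, let $N^+(x)$ be the union of the groups that meet $N(x)$. Choose a maximal family $z_1,\dots,z_J$ of crowded points whose sets $N^+(z_j)$ are disjoint. Start with $X_j=N^+(z_j)$, which has at least $n^{1-\delta}$ points. If an unused group contains a crowded point $x$, then $N^+(x)$ shares a group with some $N^+(z_j)$; add the unused group to that $X_j$. The sets $X_j$ are now disjoint unions of groups, and they cover all crowded points.

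Every point of $X_j$ can be reached from $z_j$ in at most four steps. Each step stays inside one group, or passes in either direction between some $x$ and a point of $N(x)$. By (2) and the definition of $N$, a step from $u$ to $v$ satisfies $\ell(u)/2\le\ell(v)\le2\ell(u)$ and $d(u,v)\le6\ell(u)$. Hence, for $x\in X_j$,

$$\ell(z_j)/16\le\ell(x)\le16\,\ell(z_j),\qquad d(x,z_j)\le90\,\ell(z_j).\tag{3}$$

Also $\ell(z_j)>0$, since otherwise $N(z_j)=\{z_j\}$.

**The contraction.** For $x\in X_j$, put $\varphi(x)=z_j$ and $b(x)=\ell(z_j)$. For other points, put $\varphi(x)=x$ and $b(x)=0$. For $x\ne y$, define

$$\bar d(x,y)=d(\varphi(x),\varphi(y))+b(x)+b(y).$$

This is a metric, and it is invariant under permutations of each $X_j$. Taking the groups inside the $X_j$ as blocks gives a $((1+\varepsilon)k^*,\delta)$-contraction $d^\circ$.

**Comparison.** By (3), $d\le90\bar d$ and $\bar d=O(d^+)$. Moreover, $d^+\le106\bar d$ on pairs with both endpoints in clouds. Part 2 of Lemma 3.1 therefore gives $\hat d=O(\bar d)$ on all pairs.

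An uncut pair either lies inside a block or has both endpoints outside the clouds. So $d^\circ\le d+O(\mathbf 1_{\mathrm{cut}}d^+)$. Subadditivity and Lemma 3.2 give $F(d^\circ)\le c_S(d^\circ)\le O(\lambda)F(d)$. Writing $\Phi=\Phi((1+\varepsilon)k^*,\delta)$, we conclude that

$$F(\hat d)\le O(1)\,F(\bar d)\le O(\Phi)\,F(d^\circ)\le O(\lambda\Phi)\,F(d).\qquad∎$$

## D ADDITIONAL DETAILS FOR LOWER BOUNDS

We use the parameters of Section 4. By fixing coins, we may assume that algorithms are deterministic.

### D.1 Likelihood Estimates

Let $\kappa=(1-p)/p$. For a pair $f$, put $L_f=\kappa$ if $f\in W$ and $L_f=1/\kappa$ otherwise. For a set $T$, put $L(T)=\prod_{f\subseteq T}L_f$. If $Q$ is the law of $G(m,p)$, then given the blocks, $W$ has law $Q(W)\prod_{\text{blocks }A}L(A)$. For pairs inside blocks, $\mathbb E\ln L_f=D$. For all other pairs, $\mathbb EL_f=1$.

Let $Z_f$ be the average of $L(M)$ over all $a$-sets $M\supseteq f$. Let $Z(R)$ be the average of $\prod_{M\in\mathcal P}L(M)$ over all partitions $\mathcal P$ of $R$ into $a$-sets. Both are functions of $W$.

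**Lemma D.1.** *Fix any family of disjoint blocks of size $a$. There is an event $\mathcal G$ of probability $1-n^{-\omega(1)}$ such that*

$$\mathbb E[Z_f\mathbf 1_{\mathcal G}]=O(1),\qquad\mathbb E[Z(R)\mathbf 1_{\mathcal G}]\le e^{O(a^2)}$$

*for every pair $f$ inside a block and every union $R$ of blocks with $|R|\ge m/2$.*

*Proof.* Put $\Lambda_s=\kappa\,n^{(1-\varepsilon/3)(s-2)}$. Let $\mathcal G$ be the event that $L(T)\le\Lambda_{|T|}$ for every subset $T$ of a block with $|T|\ge2$.

Write $s=|T|$. The inequality always holds for $s=2$. It also always holds for $3\le s\le\ln n/(2\ln\kappa)$, because then $\binom s2\ln\kappa\le\frac12(s-2)\ln n$. For larger $s$,

$$\mathbb E\ln L(T)=D\tbinom s2\le(1-\varepsilon)(s-1)\ln n\le\ln\Lambda_s-\tfrac\varepsilon2s\ln n.$$

Hoeffding's inequality bounds the failure probability by $e^{-\Omega(\log^2n)}$. There are at most $n2^a=n^{O(1)}$ sets $T$, so $\mathcal G$ has the stated probability. Since $m\ge n^{1-\varepsilon/4}$, we also have, for large $n$,

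$$\sum_{s\ge2}\Lambda_s\,(4ea^2/m)^{s-2}\le2\kappa.\tag{4}$$

Condition on the restriction of $W$ to pairs inside blocks, and assume $\mathcal G$. Averaging over the other pairs replaces each $L(M)$ by $\prod_AL(M\cap A)$, where $A$ ranges over the blocks. Only intersections of size at least two contribute, and we sum over all possibilities for them.

For $Z_f$, a random $a$-set containing $f$ contains $u$ further specified points with probability at most $(a/m)^u$. Treating the block of $f$ separately from the at most $m/a$ other blocks, the conditional expectation is at most

$$\Big(\sum_{s\ge2}\Lambda_s(a^2/m)^{s-2}\Big)\exp\Big(\frac ma\sum_{s\ge2}\Lambda_s(a^2/m)^s\Big)=O(1).$$

For $Z(R)$, fix disjoint sets $T_1,\dots,T_v\subseteq R$ of size at least two, and let $u=\sum_i(|T_i|-1)$. Generate a uniform partition by placing points into slots, starting with one point of each $T_i$. This leaves $x=|R|-v\ge m/4$ free slots. Each of the other $u$ points then has fewer than $a$ slots in its required part. So the probability that every $T_i$ lies inside a part is at most

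$$\frac{a^u}{x(x-1)\cdots(x-u+1)}\le(ea/x)^u\le(4ea/m)^u.$$

By (4), the conditional expectation of $Z(R)$ is at most

$$\exp\Big(\frac ma\sum_{s\ge2}a^s\Lambda_s(4ea/m)^{s-1}\Big)\le e^{O(a^2)}.\qquad∎$$

### D.2 Proofs for Hidden Blocks

*Proof of Lemma 4.1.* Given $W$, the queries up to the first hit follow a fixed list $f_1,\dots,f_q$. For $b>0$, the probability of a first hit at a pair with $Z_f\le b$ is at most

$$\mathbb E_Q\sum_{i\le q}\mathbf 1[Z_{f_i}\le b]\ \frac{\binom{m-2}{a-2}Z_{f_i}}{\binom ma}\le\frac{qba^2}{m^2}.$$

By Lemma D.1 and Markov's inequality, the block contains a pair with $Z_f>b$ with probability $O(a^2/b)+n^{-\omega(1)}$. Take $b=m/\sqrt q$. ∎

*Proof of Lemma 4.2.* Put $N=m/a$ and $h=\lceil N/(2a)\rceil$. For large $n$, we have $h\le N/a\le N/2$. We bound the probability of hitting $h$ blocks. Reveal each block in full when it is hit. We may then assume that the algorithm never queries a revealed point again.

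Given $W$, an execution up to the $h$-th hit is specified by the $h$ hit times and the revealed blocks $M_1,\dots,M_h$. The $i$-th hit pair $f_i$ is determined by the times and $M_1,\dots,M_{i-1}$. Let $R$ be the set of unrevealed points, so $|R|\ge m/2$. For a parameter $b>0$, call the execution *regular* if

$$\prod_{i\le h}Z_{f_i}\le(bam/h)^h\qquad\text{and}\qquad Z(R)\le e^h\tbinom Nh.$$

By Lemma D.1, the sum of $Z_f$ over all pairs inside true blocks is at most $bam$, except with probability $O(1/b)+n^{-\omega(1)}$. The first condition then follows from the AM–GM inequality. A union bound over the $\binom Nh$ choices of true blocks shows that the second condition fails with probability at most $e^{O(a^2)-h}+n^{-\omega(1)}=n^{-\omega(1)}$.

It remains to bound the probability of regular executions. A uniform partition contains $h$ specified disjoint blocks with probability $\prod_{i=0}^{h-1}\binom{m-ia-1}{a-1}^{-1}$. Ignoring the negative answers can only increase probabilities. So a given $W$ and a given execution have joint probability at most

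$$Q(W)\,Z(R)\prod_{i=1}^hL(M_i)\prod_{i=0}^{h-1}\binom{m-ia-1}{a-1}^{-1}.$$

Since $ha\le m/a$, for every $i<h$ we have

$$\frac{\binom{m-2}{a-2}}{\binom{m-ia-1}{a-1}}\le\frac am\Big(1-\frac1a\Big)^{-a}\le\frac{4a}m.$$

For fixed $W$ and fixed hit times, summing first over $M_h$, then over $M_{h-1}$, and so on gives

$$\sum_{M_1,\dots,M_h}\ \prod_{i=1}^h\frac{L(M_i)}{\binom{m-2}{a-2}Z_{f_i}}\le1.$$

Regular executions with $h$ hits therefore have total probability at most

$$\binom qh\Big(\frac{bam}h\Big)^he^h\binom Nh\Big(\frac{4a}m\Big)^h\le\Big(\frac{32e^3qba^7}{m^2}\Big)^h,$$

where we used $N/h\le2a$ and $h\ge m/(2a^2)$. Take $b=m^2/(64e^3qa^7)$. The last bound becomes $2^{-h}=n^{-\omega(1)}$, and the total is $O(a^7q/m^2)$. ∎

### D.3 Proofs for the Meta-Theorem

*Proof of Lemma 4.3.* Fix a nonsingleton block, and reveal the positions of all other nonsingleton blocks. The fixed block is uniform among the at least $m_0$ remaining points of its cloud. All answers on pairs outside this set can be simulated without knowing its position. By Lemma 4.1, it is hit with probability at most $\beta=O(k^2\sqrt q/m_0)$.

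By Markov's inequality, more than $\lfloor\theta N\rfloor$ blocks are hit in a class of size $N$ with probability at most $\beta/\theta$. There are at most $Jk$ classes, and $Jk\beta/\theta=o(1)$. ∎

*Proof of Lemma 4.4.* Fix $\zeta>0$, and fix coins for which the algorithm succeeds with probability at least $2/3$ on the random instance. After it returns $S$, make up to $q$ further queries as follows. While some unqueried pair has conditional probability above $1/10$ of lying inside a block, given all weak and strong answers so far, query that pair.

At most $nk$ pairs lie inside blocks, so the expected number of further queries is at most $10nk=o(q)$. Thus, with probability $1-o(1)$, the process stops with no such pair remaining.

Fix a transcript on which this happens. Let $u$ equal $0$ on the queried pairs that lie inside blocks, and $\bar d$ on all other pairs. Both $S$ and $u$ are determined by the transcript. Consider the event

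$$\mathcal A=\{c_S(d_\pi)<c_S(u)/2\}.$$

Suppose its conditional probability is at least $1/5$. Then, conditioned also on $\mathcal A$, each unqueried pair lies inside a block with probability at most $1/2$. Hence $\mathbb E[d_\pi\mid\mathcal A]\ge u/2$ coordinatewise. Jensen's inequality gives

$$c_S(u)/2\le c_S\big(\mathbb E[d_\pi\mid\mathcal A]\big)\le\mathbb E[c_S(d_\pi)\mid\mathcal A]<c_S(u)/2,$$

a contradiction. So $\mathcal A$ has conditional probability below $1/5$.

By $q$-hardness, with probability at least $4/5$, no class has more hit blocks than $d'$ keeps. In that case $u$ dominates a relabeled copy of $d'$, so $c_S(u)\ge F(d')$. Since $\frac23-\frac15-\frac15-o(1)>0$, some outcome satisfies

$$\rho F(d^\circ+\zeta)\ge c_S(d_\pi+\zeta)\ge c_S(u)/2\ge F(d')/2.$$

By subadditivity, $F(d^\circ+\zeta)\to F(d^\circ)$ as $\zeta\to0$. ∎

*Proof of Theorem 4.5.* Let $q=\lceil n^{2-7\delta}\rceil$, and take any $(k,\delta)$-contraction. It has $J\le n^\delta$ clouds.

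We first create singletons. In each cloud, choose a block size $a$ that covers the most points, and so covers at least $n^{1-\delta}/k$ of them. If $a\ge2$ and there are $N$ blocks of that size, keep $\lfloor N/2\rfloor$ of them. Keep all other classes intact.

To see that this thinning is $q$-hard, fix a chosen class and reveal all blocks outside it. Lemma 4.2 applies to the remaining points. Summed over the clouds, the failure probability is $O(Jk^9qn^{2\delta-2})=o(1)$.

Every cloud now has at least $m_0=n^{1-\delta}/(2k)$ singletons. With $\theta=n^{-\delta}$,

$$\frac{Jk^3\sqrt q}{\theta m_0}=O(k^4n^{-\delta/2})=o(1).$$

So Lemma 4.3 can be applied repeatedly. Each class has fewer than $n$ blocks, so after $\lceil1/\delta\rceil$ applications no nonsingleton block remains, and the metric is $\bar d$. Applying Lemma 4.4 at each of the at most $2+1/\delta$ steps gives $F(\bar d)\le(2\rho)^{2+1/\delta}F(d^\circ)$. ∎

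## E ADDITIONAL DETAILS FOR MIN-FLUIDITY

Let $\tau_j$ be the common $\bar d$-distance between points of cloud $X_j$. A pair leaving a block of $X_j$ has $d^\circ$-length at least $\tau_j/2$. Indeed, it has length $\tau_j$ if it stays in the cloud, and a point outside the cloud is equidistant from two points at distance $\tau_j$.

### E.1 Proof of Theorem 5.1

Let $k=(1-\varepsilon)k^*$, and let $S$ be optimal for $d^\circ$. Dissolve every block that contains no edge of $S$. This does not change $F(d^\circ)$. Let $N_j$ be the number of nonsingleton blocks remaining in $X_j$.

Components of $S$ that contain an edge have more than $k$ vertices, so some edge of $S$ leaves each of these blocks. An edge leaves at most two blocks. Hence

$$\sum_jN_j\tau_j\le4F(d^\circ).\tag{5}$$

Dissolving a block of $X_j$ increases the cost of any solution by at most $k^2\tau_j/2$.

Dissolve $\lfloor N_j/k^2\rfloor$ blocks in each cloud, obtaining $d_1$. By (5), $F(d_1)\le3F(d^\circ)$. Each cloud now has at least $|X_j|/(2k^3)$ singletons: either half its points were singletons already, or $N_j\ge|X_j|/(2k)$.

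Next thin $d_1$ with $\theta=k^{-2}$, obtaining $d_2$. At most $N_j/k^2$ nonsingleton blocks remain in $X_j$, so (5) gives $F(\bar d)\le F(d_2)+2F(d^\circ)$.

By Lemma 4.3, this thinning is $q$-hard whenever $Jk^8\sqrt q=o(\min_j|X_j|)$. This condition holds in both regimes of the theorem. Lemma 4.4 then gives

$$F(\bar d)\le2\rho F(d_1)+2F(d^\circ)\le8\rho F(d^\circ).\qquad∎$$

### E.2 Proof of Corollary 5.2

Suppose that, in every solution graph, each set of at most $k$ points spans at most $\beta$ times as many edges as leave it. Charging the edges inside blocks to the edges leaving them, as in (5), gives $c_S(\bar d)\le(1+4\beta)c_S(d^\circ)$. So

$$\Phi(k,\delta)\le1+4\beta.\tag{6}$$

For the first two rows we take $\varepsilon=1/2$. The solution graphs are planar, so $\lambda=1$. Each lower bound below contracts the uniform metric with unit distances.

**Trees and cycles.** Let $k=3k^*/2$. A set of at most $k$ points spans at most $k$ solution edges, and if it spans one, then an edge leaves it. So $\beta=k$ in (6), and Theorem 3.3 gives the upper bound.

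For the lower bound, partition $\mathcal X$ into blocks of size $a=\lfloor k^*/2\rfloor$, with at most one smaller block. Visiting the blocks consecutively gives $F(d^\circ)\le\lceil j/a\rceil$, while $F(\bar d)\ge j-1$. Apply Theorem 5.1.

**Grids.** A set $M$ of at most $k<\sqrt n$ grid vertices spans at most $2|M|$ edges. It meets at least $\sqrt{|M|}$ rows or at least $\sqrt{|M|}$ columns, and each of these contains an edge leaving $M$. So $\beta=2\sqrt k$ in (6), which gives the upper bound.

For the lower bound, cut the grid into blocks of side $\lfloor\sqrt{k^*/2}\rfloor$, allowing smaller blocks at the boundary. Then $F(d^\circ)=O(n/\sqrt{\log n})$ and $F(\bar d)=\Theta(n)$. Apply Theorem 5.1.

**Large $r$.** Use the parameters of Section 3, so that $r\ge k$. Let $T$ have at least $r$ points and $d$-diameter $\Delta$. If $x\in T$ is crowded, then $|B(x,\eta)|<k$, so some $y\in T$ has $g(x,y)>\eta$. Hence $\ell(x)\le\Delta/\eta$. By Lemma 3.1, the $\hat d$-diameter of $T$ is at most $(1+2/\eta)\Delta$. Solving either problem on $\hat d$ therefore gives a constant-factor approximation.

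**Small $r$.** For large $n$, partition $\mathcal X$ into blocks of size $r$ or $r+1\le(1-\varepsilon/2)k^*$. Both problems have $F(d^\circ)=0$ and $F(\bar d)=1$, so their fluidity is infinite. Apply Theorem 4.5 with $\varepsilon/2$ in place of $\varepsilon$ and $\delta=\min\{\gamma/7,\varepsilon/20\}$. ∎
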